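# A short convergence proof and a corrected step size bound for the relaxed gradient based iterative algorithm for coupled conjugate and transpose Sylvester matrix equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Long, Cui, Huang and Wu (Automatika, 2024) stated a necessary and sufficient step size condition for their relaxed gradient based iterative (RGI) algorithm. We determine the exact convergence range under their hypotheses, namely a unique solution and relaxation factors in $(0,1)$. The proof consists of one adjoint identity and one diagonalization, and needs neither real representations nor Kronecker products. The sufficiency of the published condition follows at once. Its necessity is false as printed: we give counterexamples and characterize the data for which it holds. We also correct the optimal convergence parameter.

**KEYWORDS** Coupled conjugate and transpose Sylvester matrix equations; relaxed gradient based iterative algorithm; adjoint operator; convergence analysis; optimal convergence parameter

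## 1. Introduction

Sylvester type matrix equations occur throughout control and system theory, and large ones are commonly solved by iteration. This paper concerns the system

$$\sum_{j=1}^{q}\left(A_{ij}Y_jB_{ij}+C_{ij}\overline{Y_j}D_{ij}+E_{ij}Y_j^TF_{ij}+G_{ij}Y_j^HH_{ij}\right)=M_i,\qquad i\in\mathbb I[1,p]. \tag{1}$$

The data are $A_{ij},C_{ij}\in\mathbb C^{m_i\times r_j}$, $B_{ij},D_{ij}\in\mathbb C^{s_j\times n_i}$, $E_{ij},G_{ij}\in\mathbb C^{m_i\times s_j}$, $F_{ij},H_{ij}\in\mathbb C^{r_j\times n_i}$ and $M_i\in\mathbb C^{m_i\times n_i}$. The unknowns are $Y_j\in\mathbb C^{r_j\times s_j}$.

Ding and Chen [2] developed gradient based iterative (GI) algorithms for matrix equations. Zhou et al. [3] found the exact convergence range and the optimal parameter for general linear matrix equations. Wu et al. [4] treated equations with conjugates and transposes, and obtained a sufficient condition through the real representation of complex matrices. Beik and Moghadam [5] considered coupled systems of this kind. Relaxation factors were introduced by Niu et al. [6] and carried over to complex equations in [7,8].

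Long et al. [1] then constructed the RGI algorithm for Equation (1). Their main result, [1, Theorem 4.1], assumes that (1) has a unique solution. It asserts that the algorithm converges to that solution from all initial matrices if and only if the step size satisfies

$$0<\mu<\frac{2}{\|QM^{1/2}\|_2^2}, \tag{2}$$

where $Q$ and $M$ are recalled in Definition 2.2. Their proof, the only one we know, derives four error recursions, converts them to real form, and vectorizes them with Kronecker products and permutation matrices.

**The "only if" half of this assertion is false as printed, so it cannot be proved.** We prove the "if" half as printed, and the full equivalence with the correct constant. The contributions are as follows.

- Under the hypotheses of [1], a short argument gives the exact convergence range, and shows that it contains the range (2).
- We determine when the two ranges coincide. In an example of arbitrary order, (2) requires $\mu<2$, although the algorithm converges for $0<\mu<8$ and terminates in one step for $\mu=4$.

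The tools are classical. The diagonalization is the standard analysis of the iterations of Richardson and Landweber [9,10], and is the mechanism behind results such as [3]. The real inner product and the operator viewpoint appear for complex matrix equations in [11,12]. Kim and Haldar [13] use adjoints of real-linear maps to run the Landweber iteration without forming a real matrix. We also recall, without having re-examined these two papers, that Salkuyeh and Beik [14] relate GI algorithms to Richardson's iteration, and that Zhang and Yin [15] analyse a single conjugate and transpose equation by real representation. What we add is the application to the RGI algorithm and the correction of (2), which we have not seen elsewhere.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the convergence analysis, Section 5 the examples, and Section 6 the conclusions.

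## 2. Preliminaries

We use the following notation.

- $\mathbb I[1,p]=\{1,\dots,p\}$, and $\mathrm i$ is the imaginary unit.
- $\overline A$, $A^T$ and $A^H$ are the conjugate, transpose and conjugate transpose of $A$.
- $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$, and $\|\cdot\|$ is the associated Frobenius norm. For tuples of matrices, the inner products of the components are added. All matrix spaces are regarded as **real** inner product spaces.
- For a real-linear map $\mathcal T$, the adjoint is $\mathcal T^*$ and $\|\mathcal T\|_2=\max_{\|Y\|=1}\|\mathcal TY\|$.

We use the spectral theorem: a self-adjoint map on a finite-dimensional real inner product space has an orthonormal basis of eigenvectors. In particular, $\|\mathcal T\|_2^2$ is the largest eigenvalue of $\mathcal T^*\mathcal T$.

**Lemma 2.1.** *Let $\varphi(Y)$ be any one of $Y$, $\overline Y$, $Y^T$, $Y^H$. For matrices of compatible sizes,*

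$$\langle A\varphi(Y)B,\,Z\rangle=\langle Y,\,\varphi(A^HZB^H)\rangle .$$

**Proof.** By cyclicity of the trace, the left side equals $\langle\varphi(Y),A^HZB^H\rangle$. Apply $\varphi$ to both arguments. This preserves the inner product, and $\varphi(\varphi(Y))=Y$. ∎

The next two definitions serve only to state (2) and to compare it with the exact range.

**Definition 2.1.** For real matrices $S,V$ of equal size, put

$$(S+\mathrm iV)^\nabla=\begin{pmatrix}S&-V\\V&S\end{pmatrix},\qquad K_n=\begin{pmatrix}0&I_n\\I_n&0\end{pmatrix}.$$

For $Y\in\mathbb C^{r\times s}$, block multiplication gives

$$(XY)^\nabla=X^\nabla Y^\nabla,\qquad (Y^\nabla)^T=(Y^H)^\nabla,\qquad K_rY^\nabla=\overline Y^{\,\nabla}K_s,\qquad \|Y^\nabla\|=\sqrt2\,\|Y\|. \tag{3}$$

**Definition 2.2 ([1]).** Given relaxation factors $\omega_j\in(0,1)$, put $w_j=\frac14\omega_j(1-\omega_j)$ and

$$M=\operatorname{diag}(w_1I_{4r_1s_1},\dots,w_qI_{4r_qs_q}).$$

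Let $Q=(Q_{ij})$, where $Q_{ij}$ is the matrix, with respect to column stacking $\operatorname{vec}$, of the following map on $\mathbb R^{2r_j\times2s_j}$:

$$X\mapsto A_{ij}^\nabla XB_{ij}^\nabla+C_{ij}^\nabla K_{r_j}XK_{s_j}D_{ij}^\nabla+E_{ij}^\nabla K_{s_j}X^TK_{r_j}F_{ij}^\nabla+G_{ij}^\nabla X^TH_{ij}^\nabla . \tag{4}$$

Expanding (4) by $\operatorname{vec}(AXB)=(B^T\otimes A)\operatorname{vec}X$ gives the Kronecker formula [1, Equation (45)].

## 3. The relaxed gradient-based iterative algorithm

For $Y=(Y_1,\dots,Y_q)$, let $\mathcal LY$ be the $p$-tuple of left sides of (1). The map $\mathcal L$ is real-linear. We state the algorithm of [1] without its stopping test.

**Algorithm 1 (RGI).** Fix $\mu\in\mathbb R$ and $\omega_l\in(0,1)$, and choose $Y_l^{(1)}(0),\dots,Y_l^{(4)}(0)$ for $l\in\mathbb I[1,q]$. For $k=0,1,\dots$, form the weighted means

$$Y_l(k)=\frac{1-\omega_l}{2}\left(Y_l^{(1)}(k)+Y_l^{(2)}(k)\right)+\frac{\omega_l}{2}\left(Y_l^{(3)}(k)+Y_l^{(4)}(k)\right) \tag{5}$$

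and the residuals $R_i(k)=M_i-(\mathcal LY(k))_i$. Then update

$$\begin{aligned}
Y_l^{(1)}(k+1)&=Y_l^{(1)}(k)+\tfrac12\mu\omega_l\sum_{i=1}^pA_{il}^HR_i(k)B_{il}^H,\\
Y_l^{(2)}(k+1)&=Y_l^{(2)}(k)+\tfrac12\mu\omega_l\sum_{i=1}^pC_{il}^T\overline{R_i(k)}D_{il}^T,\\
Y_l^{(3)}(k+1)&=Y_l^{(3)}(k)+\tfrac12\mu(1-\omega_l)\sum_{i=1}^p\overline{F_{il}}R_i(k)^T\overline{E_{il}},\\
Y_l^{(4)}(k+1)&=Y_l^{(4)}(k)+\tfrac12\mu(1-\omega_l)\sum_{i=1}^pH_{il}R_i(k)^HG_{il}.
\end{aligned}$$

Every starting tuple $Y(0)$ can occur, since the four initial matrices may be taken equal.

## 4. Convergence analysis of the RGI algorithm

Define

$$\mathcal WY=(w_1Y_1,\dots,w_qY_q),\qquad \mathcal T=\mathcal L\mathcal W^{1/2}.$$

**Theorem 4.1.** *Suppose that Equation (1) has a unique solution $\widehat Y$ and that $0<\omega_l<1$ for all $l$.*

*(a) Algorithm 1 satisfies $Y(k)\to\widehat Y$ for all initial matrices if and only if*

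$$0<\mu<\frac{2}{\|\mathcal T\|_2^2}. \tag{6}$$

*(b) We have $\|\mathcal T\|_2\le\|QM^{1/2}\|_2$. Hence (2) is sufficient for this convergence.*

**Proof.** (a) By Lemma 2.1, the four sums in Algorithm 1 add up to the $l$th component of $\mathcal L^*R(k)$. In the mean (5), each of them acquires the same coefficient $\mu w_l$. Therefore

$$Y(k+1)=Y(k)+\mu\mathcal W\mathcal L^*R(k).$$

Since $R(k)=-\mathcal L(Y(k)-\widehat Y)$, the scaled error $U(k)=\mathcal W^{-1/2}(Y(k)-\widehat Y)$ satisfies

$$U(k+1)=(I-\mu\mathcal T^*\mathcal T)\,U(k). \tag{7}$$

Uniqueness of the solution makes $\mathcal T$ injective, so all eigenvalues $\lambda$ of $\mathcal T^*\mathcal T$ are positive. In an eigenbasis, (7) multiplies each coordinate by the corresponding $1-\mu\lambda$. As $U(0)$ is arbitrary, convergence from all initial matrices is equivalent to $0<\mu\lambda<2$ for every $\lambda$. This is (6).

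(b) For a tuple $Y$, let $v(Y)$ be the column obtained by stacking the vectors $\operatorname{vec}(Y_j^\nabla)$. By (3), the map (4) sends $Y_j^\nabla$ to the real representation of the $j$th summand in (1). Thus

$$QM^{1/2}v(Y)=v(\mathcal TY). \tag{8}$$

Since $v$ multiplies all norms by $\sqrt2$, the inequality follows. ∎

The optimal parameter can be read off from (7).

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $a$ and $b$ be the smallest and largest eigenvalues of $\mathcal T^*\mathcal T$. The spectral radius of the iteration (7) is minimized at $\mu_{\rm opt}=2/(a+b)$. For this value,*

$$\|U(k)\|\le\left(\frac{b-a}{b+a}\right)^k\|U(0)\|.$$

**Proof.** The map $I-\mu\mathcal T^*\mathcal T$ is self-adjoint, so its norm equals its spectral radius. This is at least $1$ for $\mu\le0$, and equals $\max\{1-\mu a,\ \mu b-1\}$ for $\mu>0$. The first term decreases and the second increases. They meet at $\mu=2/(a+b)$, with common value $(b-a)/(b+a)$. ∎

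It remains to decide when (2) and (6) agree. Define a second real-linear map by

$$(\mathcal L'Y)_i=\sum_{j=1}^q\left(A_{ij}Y_j\overline{B_{ij}}+C_{ij}\overline{Y_j}\;\overline{D_{ij}}+E_{ij}Y_j^H\overline{F_{ij}}+G_{ij}Y_j^T\overline{H_{ij}}\right),$$

and put $\mathcal T'=\mathcal L'\mathcal W^{1/2}$.

**Theorem 4.2.** *For $\omega_l\in(0,1)$, the matrix $QM^{1/2}$ represents $\mathcal T\oplus\mathcal T'$ in suitable orthonormal bases. In particular,*

$$\|QM^{1/2}\|_2=\max\{\|\mathcal T\|_2,\|\mathcal T'\|_2\}.$$

*If (1) has a unique solution, then (2) is necessary for convergence from all initial matrices if and only if $\|\mathcal T'\|_2\le\|\mathcal T\|_2$.*

**Proof.** Let $v'(Y)$ be the column obtained by stacking the vectors $\operatorname{vec}(Y_j^\nabla K)$, with $K$ of the appropriate size. Like $v$, the map $v'$ multiplies norms by $\sqrt2$. The ranges of $v$ and $v'$ consist of the stacked matrices of the respective forms

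$$\begin{pmatrix}S&-V\\V&S\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-V&S\\S&V\end{pmatrix}.$$

These ranges are orthogonal and each has half the full dimension. So they are orthogonal complements, both in the domain and in the target space of $Q$.

For $X=Y_j^\nabla K_{s_j}$, the identities (3) give

$$K_{r_j}XK_{s_j}=\overline{Y_j}^{\,\nabla}K_{s_j},\qquad K_{s_j}X^TK_{r_j}=(Y_j^H)^\nabla K_{r_j},\qquad X^T=(Y_j^T)^\nabla K_{r_j}.$$

Substitute these into (4) and move each remaining $K$ to the far right. By (3), this conjugates $B_{ij}$, $D_{ij}$, $F_{ij}$ and $H_{ij}$. Hence

$$QM^{1/2}v'(Y)=v'(\mathcal T'Y).$$

Together with (8), this proves the decomposition. The last assertion follows by comparing (2) with (6). ∎

**Remark 4.1.** The gap in [1] lies between its Equations (59) and (60), where $\rho(I-\mu MQ^TQ)<1$ is taken to be necessary for convergence ($\rho$ denotes the spectral radius). That inference needs arbitrary initial error vectors. The actual error vectors lie in the range of $v$, so the algorithm never meets the block $\mathcal T'$.

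The printed theorem does hold in some cases. For instance, if all $E_{ij}$ and $G_{ij}$ vanish and all $B_{ij}$ and $D_{ij}$ are real, then $\mathcal T'=\mathcal T$.

## 5. Numerical examples

Both examples are computed exactly. We take $p=q=1$, omit the subscripts of the coefficients, and set $\omega_1=\frac12$, so that $w_1=\frac1{16}$.

**Example 5.1.** For any $n\ge1$, let $A=B=C=D=E=F=I_n$ and $G=H=\mathrm iI_n$. Equation (1) becomes

$$Y+\overline Y+Y^T-Y^H=M_1 .$$

For real $S,V$ we have $\mathcal L(S+\mathrm iV)=2S+2\mathrm iV^T$. Hence the solution is unique for every $M_1$, and $\mathcal T^*\mathcal T=\frac14I$. By (7),

$$Y(k)-\widehat Y=\left(1-\frac\mu4\right)^k\left(Y(0)-\widehat Y\right).$$

The algorithm therefore converges from all initial matrices exactly for $0<\mu<8$. For $\mu=4$ it reaches the solution in one step.

Now put $K=K_n$ and $N=(\mathrm iI_n)^\nabla$. The map (4) is

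$$X\mapsto X+KXK+KX^TK+NX^TN .$$

Each of its four terms is an isometry that fixes $X=K$; for the last term, use $NK=-KN$ and $N^2=-I$. Thus $\|Q\|_2=4$, and (2) reads $0<\mu<2$. Every $\mu\in[2,8)$ contradicts the necessity asserted in [1, Theorem 4.1].

Moreover, $\mathcal L'(\mathrm iI_n)=0$, so $Q$ is singular by Theorem 4.2. The formula [1, Equation (65)], which uses the extreme singular values of $QM^{1/2}$, gives the optimal parameter as $2$. The correct value is $4$.

**Example 5.2.** Take scalar data $A=1+t$, $E=-t$ and $B=F=1$ with $t>0$, and let the other coefficients vanish. Then

$$\mathcal Ly=y,\qquad \mathcal L'y=(1+t)y-t\overline y .$$

The singular values of $\mathcal L'$ are $1$ and $1+2t$. The exact range is $0<\mu<32$, whereas (2) reads $0<\mu<32/(1+2t)^2$. So the published bound can be too small by an arbitrarily large factor, even with real coefficients and nonsingular $Q$.

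## 6. Concluding remarks

After a rescaling of the unknowns, the RGI algorithm is the Landweber iteration for the real-linear map $\mathcal T=\mathcal L\mathcal W^{1/2}$. When (1) has a unique solution and the relaxation factors lie in $(0,1)$, this yields the exact range $0<\mu<2/\|\mathcal T\|_2^2$ and the optimal step size. Under the same assumptions, the condition of [1] is always sufficient, and it is necessary precisely when $\|\mathcal T'\|_2\le\|\mathcal T\|_2$. The best choice of the relaxation factors is not addressed here.
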